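\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\floor}[1]{\left\lfloor{#1}\right\rfloor}
\newcommand{\ceiling}[1]{\left\lceil{#1}\right\rceil}
\newcommand{\fr}[1]{\langle{#1}\rangle}
\newcommand{\adv}{{\cal A}}
\newcommand{\bid}{{\cal D}}
\newcommand{\msum}[1]{\mathrm{sum}({#1})}
\newcommand{\eps}{\varepsilon}

\title{Near-Optimal Bid Sequences for Multiple-Object Auctions\\
with Indivisible Money}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a \emph{position-randomized auction}, each bidder fixes $n$ bids and a
random rule for assigning them to $n$ objects. Chen, Kao, and Lu solved the
two-bidder case in which an adversary knows her opponent's bids and rule. With
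equal budgets, she wins about half an object more than $\frac n2$. Their lower
bound lets her outbid by arbitrarily small amounts. We determine how far this
loss can be reduced when bids are integers, for two bidders with comparable
budgets and $n\to\infty$.

Suppose that both budgets are $\beta$ and that $\lambda=n^2/\beta$ is not too
close to a fraction with a small denominator. Then the half object becomes
$\frac14(1+\rho(\lambda))+o(1)$, where $\rho(\lambda)\in[0,1]$ is the remainder
after $\floor{\lambda}$ steps of the Euclidean algorithm with even quotients.
The formula extends to unequal budgets, and a greedy $O(n)$-time algorithm
attains it to within any fixed error. It follows that, if $T/n^{3/2}\to\infty$,
a loss of $\frac14-o(1)$ is unavoidable for almost all common budgets up to $T$.
The constant $\frac14$ and the threshold $n^{3/2}$ are both sharp. When
$\lambda$ tends to a positive rational, we find the least possible limiting
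loss.
\end{abstract}

\section{Introduction}

Auction theory usually treats money as a continuum, whereas an actual auction
has a smallest monetary unit. The difference matters when bids can leak. A
bidder who has seen a real-valued bid can beat it at essentially no extra cost.
A bidder who has seen an integer bid must pay one more unit or accept a tie.

Kao, Qi, and Tan~\cite{KQT} proposed position randomization as a defense
against leaks. We use the two-bidder model of Chen, Kao, and Lu~\cite{CKL}:
\begin{enumerate}
\item[M1] There are $n$ objects. The \emph{disadvantaged} bidder $\bid$ has
budget $\beta>0$, and the \emph{adversary} $\adv$ has budget $R\beta>0$. Each
maximizes the expected number of objects won.
\item[M2] Each bidder hands in $n$ nonnegative bids whose sum is within her
budget, together with a randomized algorithm that permutes them. The two
algorithms are run independently. Each object goes to the higher bid, and a
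fair coin settles a tie.
\item[M3] Both bidders know $n$ and the budgets. $\adv$ makes her choice after
learning the bids and the algorithm of $\bid$, but not the outcome of that
algorithm.
\end{enumerate}
Let
\[
\ell^*=\frac{n}{\max\{1,R\}},\qquad
\mu=\frac{R\ell^*}{n}=\min\{1,R\},\qquad
V=n-\ell^*+\frac{R(\ell^*)^2}{2n}.
\]
If the bidders may randomize without restriction, the auction is the continuous
Colonel Blotto game. Its value for $\adv$ is $V$ when $n\ge3$ and
$\frac2n\le R\le\frac n2$~\cite{Rob}. Let $W$ be the expected number of objects
that $\adv$ wins under optimal play in the position-randomized auction. We call
\[
P=\frac{W-V}{\mu}
\]
the \emph{penalty}. Chen et al.\ computed $W$ exactly. For $R$ bounded away
from $0$ and $\infty$, their formula gives $P=\frac12+O(\frac1n)$.

Their lower bound has $\adv$ copy some of the bids of $\bid$ and add a tiny
amount to each. This paper asks how much better $\bid$ can do once that move is
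excluded by the following assumption.
\begin{enumerate}
\item[M4] All budgets and bids are integers.
\end{enumerate}

Two lines of research bear on M1--M4. The first concerns discrete Blotto games.
Hart~\cite{Hart} introduced the Colonel Lotto game, in which two integer
partitions are matched at random. He and Dziubi\'nski~\cite{Dz} found its value
in mixed strategies for many budgets. Our $W$ corresponds instead to its
min-max value in \emph{pure} strategies. The second line concerns dice. With
equal budgets, $\frac12+\frac Pn$ is the probability that the least beatable
$n$-sided die with $\beta$ pips loses to its best opponent, with ties split
evenly. The closest work is that of De Schuymer, De Meyer, and De
Baets~\cite{DDD}, who determined when an unbeatable die exists, that is, when
$P=0$; see also~\cite{FT,HW}. We know of no earlier determination of $P$ for the
remaining common budgets.

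The answer depends on the arithmetic of
\[
\lambda^*=\frac{(\ell^*)^2}{\beta}.
\]
For $\lambda>0$, let $k=\floor{\lambda}$, $r_{-1}=\lambda-k$, and
$r_0=k+1-\lambda$. For $j\ge0$, let
\begin{equation}\label{eq:euclid}
r_{j+1}=
\begin{cases}
\min_{i\in\mathbb Z}|r_{j-1}-2ir_j| & \text{if } r_j>0;\\
0 & \text{if } r_j=0.
\end{cases}
\end{equation}
This is the Euclidean algorithm with even quotients, and
$1\ge r_0\ge r_1\ge\cdots\ge0$. Define $\rho(\lambda)=r_k$. Thus the fractional
part of $\lambda$ supplies the input, and the integer part says when to stop.
We prove the following under M1--M4, as $n\to\infty$ with $R$ bounded away from
$0$ and $\infty$.
\begin{enumerate}
\item If the distance from $\lambda^*$ to the fractions of each fixed
denominator is much larger than $\lambda^*/\sqrt n$, then
\begin{equation}\label{eq:main}
P=\frac{1+\rho(\lambda^*)}{4}+o(1).
\end{equation}
An $O(n)$-time algorithm attains this bound to within any fixed error
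(Theorem~\ref{thm:main}).
\item If $T/n^{3/2}\to\infty$, then $P\ge\frac14-o(1)$ for almost all budgets up
to $T$. If also $T=o(n^2)$, then $P=\frac14+o(1)$ for almost all of them
(Corollary~\ref{cor:typical}). For common budgets, the lower bound fails when
$2n\le T=O(n^{3/2})$ (Theorem~\ref{thm:threshold}).
\item If $\lambda^*$ tends to a positive fraction $\frac pq$ in lowest terms,
then the least possible limit of $P$ is
$\frac14\bigl(1+\rho(\frac pq)-\frac cq\bigr)$ for an explicit $c\in\{1,2\}$
(Theorem~\ref{thm:rational}).
\end{enumerate}
The case $\lambda^*\to0$ of Equation~(\ref{eq:main}) gives the penalty
$\frac12$ of Chen et al. So for typical large budgets, indivisibility removes at
most half of that penalty. A coarser monetary unit does not always help. Indeed,
$\rho(\lambda)$ equals $1-\lambda$ on $(0,1]$, $\lambda-1$ on $[1,\frac32]$, and
$5-3\lambda$ on $[\frac32,\frac53]$. The right side of Equation~(\ref{eq:main})
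therefore falls from $\frac12$ to $\frac14$, climbs to $\frac38$, and falls to
$\frac14$ again.

The proof turns a greedy bid set into a bouncing walk and shrinks the range of
the walk one unit at a time. Each shrinking performs one step of
Equation~(\ref{eq:euclid}). Two ingredients are known. Bounding the winning of a
bid by a linear function is standard in Lotto games~\cite{Hart,Rob} and is also
used in~\cite{CKL}. Renormalization of the signs $(-1)^{\floor{\phi+\theta i}}$
appears in~\cite{ORS,Ral}; for even continued fractions, see~\cite{KL}.

We need a few conventions. A \emph{bid set} is a multiset of $n$ nonnegative
integers, and $\msum{B}$ is the sum of the bid set $B$. We write $\fr{y}$ for
the fractional part of $y$, and $\|y\|$ for the distance from $y$ to the nearest
integer. A sequence of auctions is \emph{regular} if $n\to\infty$, $R$ is
bounded away from $0$ and $\infty$, and $\beta/n^{3/2}\to\infty$. In that case
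$\ell^*=\Theta(n)$ and $\lambda^*=o(\sqrt n)$. A regular sequence is
\emph{nonresonant} if $\|h\lambda^*\|\sqrt n/\lambda^*\to\infty$ for each fixed
integer $h\ge1$. Running times count arithmetic operations.

Section~\ref{sec:alg} constructs the greedy bid sets. Section~\ref{sec:opt}
evaluates them and proves the lower bounds. Section~\ref{sec:open} lists what
remains open.

\section{A greedy algorithm for the disadvantaged bidder}\label{sec:alg}

In \S\ref{sec:greedy} we define a family of bid sets $\Psi(\ell,\lambda)$, which
take the place of the proportional bids of~\cite{CKL}. In \S\ref{sec:upper} we
estimate their cost and bound the penalty from above.

\subsection{The greedy bid sets}\label{sec:greedy}

For a bid set $B$, let $C_B(x)$ be the number of its bids that are at most $x$.
Let $s_B(x)=C_B(x-1)+C_B(x)$. Note that $\msum{B}=\sum_{x\ge0}(n-C_B(x))$.

If $\bid$ uses $B$, $\adv$ uses $X$, and at least one of them permutes uniformly
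at random, then $\adv$ wins $\frac1{2n}\sum_{x\in X}s_B(x)$ objects in
expectation. Either bidder can enforce this payoff, so
\[
W=\min_{\msum{B}\le\beta}\ \max_{\msum{X}\le R\beta}\
\frac1{2n}\sum_{x\in X}s_B(x).
\]

Let $0<\ell\le n$ and $\lambda>0$ be real numbers. Put
\[
L(x)=2(n-\ell)+\lambda x,\qquad u_x=\floor{L(x)},\qquad k=\floor{\lambda}.
\]
A bid set $B$ \emph{fits} $(\ell,\lambda)$ if $s_B(x)\le L(x)$ for all integers
$x\ge0$. Against such a set, uniformly permuted, $\adv$ wins at most
\begin{equation}\label{eq:fit}
n-\ell+\frac{R\lambda\beta}{2n}
\end{equation}
objects in expectation.

Define $G(-1)=0$ and, for $x\ge0$,
\[
G(x)=\min\left\{u_x-G(x-1),\ \floor{u_{x+1}/2}\right\}.
\]
Since $2G(x-1)\le u_x\le u_{x+1}$, the sequence $G$ is nondecreasing. Let
$g_x=u_x-2G(x-1)\ge0$ and $d_x=u_{x+1}-u_x\in\{k,k+1\}$. The definition of $G$
gives
\[
g_{x+1}=\max\{d_x-g_x,\ u_{x+1}\bmod 2\}.
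\]
Hence $0\le g_x\le k+1$ for $x\ge1$. For such $x$, we have $d_x-g_x\ge-1$, and
the two terms of the maximum have equal parity. Therefore
\begin{equation}\label{eq:g}
g_{x+1}=|d_x-g_x|\qquad(x\ge1).
\end{equation}
Call $x\ge1$ a \emph{jam} if $g_x=k+1$ and $d_x=k$. For $x\ge1$,
Equation~(\ref{eq:g}) yields
\begin{equation}\label{eq:jam}
u_x-G(x-1)-G(x)=\frac{g_x+g_{x+1}-d_x}{2}=
\begin{cases}1&\text{if $x$ is a jam};\\0&\text{otherwise}.\end{cases}
\end{equation}
From $2G(x)=u_{x+1}-g_{x+1}$ we also get
\begin{equation}\label{eq:G}
L(x)-2<2G(x)\le L(x+1)\qquad(x\ge0).
\end{equation}

The \emph{greedy bid set} $\Psi=\Psi(\ell,\lambda)$ is defined by
$C_\Psi(x)=\min\{n,G(x)\}$. It fits $(\ell,\lambda)$ by construction, and it can
be listed in $O(n)$ time. Indeed, if $\lambda\ge1$, then $G(2n+2)\ge n$. If
$\lambda<1$, then $G(x)=\floor{u_{x+1}/2}$, so the $i$-th smallest bid is the
least integer $x\ge0$ with $L(x+1)\ge2i$.

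\subsection{An upper bound on the penalty}\label{sec:upper}

Let $N=\floor{2\ell/\lambda}$, and let $J$ be the number of jams among
$1,\dots,N$. The \emph{slack} of $(\ell,\lambda)$ is
\[
\sigma(\ell,\lambda)=\frac{\lambda}{2\ell}
\left(J+\sum_{x=1}^N\fr{L(x)}\right)\in[0,2].
\]

\begin{lemma}\label{lem:cost}
$\lambda\cdot\msum{\Psi(\ell,\lambda)}
=\ell\bigl(\ell+\sigma(\ell,\lambda)\bigr)+O(1+\lambda^2)$, where the implied
constant is absolute.
\end{lemma}
\begin{proof}
We have $2\,\msum{\Psi}=\sum_{x\ge0}\max\{0,2n-2G(x)\}$. By~(\ref{eq:G}),
$G(x)\le n$ for $0\le x<N$, and $2n-2G(x)<\lambda+2-\lambda(x-N)$ for $x\ge N$.
So the terms with $x\ge N$ contribute $O(\lambda+\frac1\lambda)$. By
Equation~(\ref{eq:jam}), the other terms sum to
\[
\sum_{x=1}^N\bigl(2n-G(x-1)-G(x)\bigr)+G(N)-G(0)
=\sum_{x=1}^N(2\ell-\lambda x)+\frac{2\ell\sigma}{\lambda}+G(N)-G(0).
\]
By~(\ref{eq:G}) again, $G(N)-G(0)=\frac{\lambda N}2+O(1+\lambda)$. Finally,
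\[
\sum_{x=1}^N(2\ell-\lambda x)+\frac{\lambda N}{2}
=\frac{2\ell^2}{\lambda}-\frac\lambda2\Bigl(\frac{2\ell}\lambda-N\Bigr)^2
=\frac{2\ell^2}{\lambda}+O(\lambda).
\]
Multiplying the total by $\frac\lambda2$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:upper}
Along a regular sequence, let $t\in[0,3]$ and $\lambda=\ell^*(\ell^*+t)/\beta$.
Suppose that $\liminf\,(t-\sigma(\ell^*,\lambda))>0$. Then, eventually,
$\Psi(\ell^*,\lambda)$ has sum at most $\beta$ and holds $\adv$ to at most
$V+\frac{\mu t}2$ objects in expectation. In particular, $P\le\frac32$
eventually holds along every regular sequence.
\end{lemma}
\begin{proof}
Since $\lambda^2=o(n)$, Lemma~\ref{lem:cost} gives
$\lambda(\beta-\msum{\Psi})=\ell^*(t-\sigma)+o(n)$, which is eventually
positive. The bound~(\ref{eq:fit}) equals $V+\frac{\mu t}2$. For the last claim,
take $t=3$.
\end{proof}

\section{The near-optimality of the greedy bid sets}\label{sec:opt}

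This section proves Equation~(\ref{eq:main}) as Theorem~\ref{thm:main}. We
compute the slack in \S\ref{sec:tech}. In \S\ref{sec:lower} we show that $\adv$
can collect half of the slack as a penalty. The exceptional budgets are treated
in \S\ref{sec:exc}.

\subsection{Technical lemmas}\label{sec:tech}

A \emph{word} is a finite sequence $\omega=\omega_1\cdots\omega_m$ of letters
$\pm1$. A \emph{token of height} $H\ge0$ occupies a position in
$\{0,\dots,H+1\}$ and reads the word from left to right. On the letter
$\omega_i$ it moves by $\omega_i$, unless this would take it out of range. In
that case it \emph{bounces} and moves by $-\omega_i$.

The \emph{derived word} $\omega'$ consists of the letters $\omega_i$ with
$i\ge2$ and $\omega_i=\omega_{i-1}$, in order. We call $\omega$ a
\emph{$\theta$-word} if there is a real $\phi$ with
$\omega_i=(-1)^{i+\floor{\phi+\theta i}}$ for all $i$.

\begin{lemma}\label{lem:words}
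The following statements hold.
\begin{enumerate}
\item\label{w1} A $\theta$-word is a $(\pm\theta+2z)$-word for either sign and
every integer $z$.
\item\label{w2} Let $0<\theta\le1$. Among $m$ consecutive integers, let
$i_1<\dots<i_{m'}$ be those $i$ with
$\floor{\phi+\theta i}>\floor{\phi+\theta(i-1)}$. Then $|m'-\theta m|<1$. Also,
there are an integer $z$ and a real $\psi$ with $\floor{\phi+\theta i_j}=z+j$
and $i_j=-\floor{\psi-j/\theta}$ for all $j$.
\item\label{w3} Let $\omega$ be a $\theta$-word of length $m$, where
$0\le\theta\le1$. The length of $\omega'$ is within $2$ of $\theta m$. If
$\theta=0$, then $\omega'$ is empty; otherwise it is a $(-1/\theta)$-word.
\item\label{w4} Let a token of height $H\ge1$ read a nonempty word $\omega$.
Then some token of height $H-1$ reading $\omega'$ makes the same number of
bounces, up to an error of $1$. The parity of the difference of the two starting
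positions depends only on $\omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
Statement~\ref{w1}. Adding $2z$ to $\theta$ changes no letter. To reverse the
sign, increase $\phi$ slightly, so that the finitely many floors are unchanged
and no $\phi+\theta i$ is an integer. Then
$\floor{1-\phi-\theta i}=-\floor{\phi+\theta i}$.

Statement~\ref{w2}. The floor grows by $0$ or $1$ at each step. So $m'$ is its
total growth, and its values at $i_1,i_2,\dots$ are consecutive integers
$z+1,z+2,\dots$. Hence $i_j=\ceiling{(z+j-\phi)/\theta}$, and we may take
$\psi=(\phi-z)/\theta$.

Statement~\ref{w3}. We have $\omega_i=\omega_{i-1}$ exactly when the floor grows
at $i$. This never happens if $\theta=0$. Otherwise, apply Statement~\ref{w2} to
$2,\dots,m$. It gives the length, and also
$\omega'_j=(-1)^{i_j+z+j}=(-1)^{j+\floor{z+\psi-j/\theta}}$.

Statement~\ref{w4}. Let $w_i$ be the position after the letter $\omega_i$. Since
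$H\ge1$, we have $w_i\ge1$ if $\omega_i=1$, and $w_i\le H$ if $\omega_i=-1$,
whether or not the token has just bounced. Let $w_i'=w_i-1$ in the first case
and $w_i'=w_i$ in the second. Then $w'_i\in\{0,\dots,H\}$.

Let $i\ge2$. If $\omega_i\ne\omega_{i-1}$, then the bounds on $w_{i-1}$ exclude
a bounce, and $w_i'=w_{i-1}'$. If $\omega_i=\omega_{i-1}$, then
$w_i'-w'_{i-1}=w_i-w_{i-1}$, and a bounce occurs exactly when
$w'_{i-1}+\omega_i\notin\{0,\dots,H\}$. Thus $w'$ is a token of height $H-1$ that
starts at $w_1'$ and reads $\omega'$. Only a bounce on $\omega_1$ is lost. The
parity claim holds because every move, bounce or not, changes the parity of the
position.
\end{proof}

The next lemma connects the auction with Equation~(\ref{eq:euclid}).

\begin{lemma}\label{lem:jams}
For every $(\ell,\lambda)$,
\[
J=\tfrac12\bigl(\rho(\lambda)N+S\bigr)+O(k+1).
\]
Here $S=0$ if $\rho(\lambda)=0$. Otherwise
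$S=\sum_{i=1}^m(-1)^{\floor{\phi+\theta i}}$, where $\theta=r_{k+1}/r_k$,
$m=\rho(\lambda)N+O(k+1)$, and $\phi$ is some real number. If $\ell>\frac12$,
then the number of jams of $(\ell-\frac12,\lambda)$ among the same integers
$1,\dots,N$ obeys the same formula with $-S$ in place of $S$. All implied
constants are absolute.
\end{lemma}
\begin{proof}
For $x\ge1$, let $w_x=g_x$ if $x$ is even and $w_x=k+1-g_x$ if $x$ is odd. By
Equation~(\ref{eq:g}), there are three cases.
\begin{itemize}
\item If $d_x=k+1$, then $w_{x+1}=w_x$.
\item If $d_x=k$ and $x$ is not a jam, then $w_{x+1}=w_x+(-1)^x$.
\item If $x$ is a jam, then $w$ moves from $k+1$ to $k$ for even $x$, and from
$0$ to $1$ for odd $x$.
\end{itemize}
Let $\omega^{(0)}$ list the signs $(-1)^x$ of those $x\in\{1,\dots,N\}$ with
$d_x=k$. Then $J$ is the number of bounces of a token of height $k$ that starts
at $w_1$ and reads $\omega^{(0)}$.

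Let $v_x=(k+1)x-u_x=\ceiling{r_0x-L(0)}$. Then $d_x=k$ exactly when
$v_{x+1}>v_x$. For finitely many reals $y$ and a small enough $\eta>0$, we have
$\ceiling{y}=\floor{y+1-\eta}$. So we may write $v_{x+1}=\floor{\phi_0+r_0x}$
for $0\le x\le N$. By Lemma~\ref{lem:words}(\ref{w2}), the length of
$\omega^{(0)}$ is within $1$ of $r_0N$, and its $j$-th letter is
$(-1)^{\floor{\psi-j/r_0}}$. Thus $\omega^{(0)}$ is a $(1-1/r_0)$-word. Since
$1-1/r_0=-r_{-1}/r_0$, it is an $(r_1/r_0)$-word by
Lemma~\ref{lem:words}(\ref{w1}).

Let $\omega^{(j+1)}$ be derived from $\omega^{(j)}$. By induction,
Lemmas~\ref{lem:words}(\ref{w1}) and~\ref{lem:words}(\ref{w3}) show that the
length of $\omega^{(j)}$ is within $2j+1$ of $r_jN$. They also show that
$\omega^{(j)}$ is empty if $r_j=0$ and is an $(r_{j+1}/r_j)$-word otherwise. By
Lemma~\ref{lem:words}(\ref{w4}), $J$ is within $k$ of the number of bounces of a
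token of height $0$ on $\omega^{(k)}$. Let $m$ be the length of this word. If
$m=0$, we are done.

Otherwise, write $\omega^{(k)}_i=(-1)^{i+\floor{\phi_1+\theta i}}$, and let the
last token start at $e\in\{0,1\}$. It alternates between $0$ and $1$. So it
bounces on the $i$-th letter exactly when that letter is $(-1)^{e+i}$, that is,
when $\floor{\phi_1+e+\theta i}$ is even. With $\phi=\phi_1+e$, it makes
$\frac12(m+S)$ bounces.

Replacing $\ell$ by $\ell-\frac12$ adds $1$ to every $u_x$. This preserves all
the words and changes the parity of $g_1$. By Lemma~\ref{lem:words}(\ref{w4}), it
changes $e$, and hence the sign of $S$.
\end{proof}

We must allow $k$ to grow with $n$. The next lemma provides the necessary
uniformity.

\begin{lemma}\label{lem:rho}
Let $0<\eps\le1$. The following statements hold.
\begin{enumerate}
\item\label{r1} Suppose $\rho(\lambda)\ge\eps$. Let $v=hr_{j+1}-ir_j$ for
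integers $i$, $h\ge1$, and $0\le j\le k$. If $|v|<\frac1{k+1}$, then
$\|a\lambda\|\le|v|$ for some integer $1\le a\le2h/\eps^2$.
\item\label{r2} If $\rho(\lambda)\ge\eps$, then $\|a\lambda\|<\frac1{k+1}$ for
some integer $1\le a\le2/\eps^2$.
\item\label{r3} On the interval $(k,k+1)$, every $r_j$ is a continuous function
of $\lambda$, and $\max\{\rho,\eps\}$ is Lipschitz with constant $(k+1)/\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose $\rho(\lambda)\ge\eps$. For $0\le j\le k$, we have
$r_{j+1}=\pm(r_{j-1}-2z_jr_j)$ with $z_j$ an integer. Define integers $a_j$ by
the same recurrence, starting from $a_{-1}=1$ and $a_0=-1$. Then
$r_j-a_j\lambda$ is an integer. Since $r_{-1}+r_0=1$, induction gives
\[
|a_{j+1}r_j-a_jr_{j+1}|=1\qquad(-1\le j\le k).
\]
For $0\le j<k$, it follows that $|a_{j+1}/r_{j+1}-a_j/r_j|\le r_{j+1}^{-2}$.
Summing gives $|a_j|/r_j\le(j+1)r_j^{-2}$, and so
\begin{equation}\label{eq:slope}
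|a_j|\le(k+1)/\eps\qquad(0\le j\le k).
\end{equation}

Statement~\ref{r1}. Let $a=ha_{j+1}-ia_j$. Then $v-a\lambda$ is an integer, and
$|ar_j-a_jv|=h$. By~(\ref{eq:slope}), $|a|\le(h+1/\eps)/\eps\le2h/\eps^2$. If
$a=0$, then $v$ is an integer, so $v=0$ and $h=0$, a contradiction. Thus $|a|$
is the required integer.

Statement~\ref{r2}. Since $\rho$ vanishes at the positive integers, $r_0<1$. So
one of the $k+1$ differences $r_j-r_{j+1}$ with $0\le j\le k$ is less than
$\frac1{k+1}$. Apply Statement~\ref{r1} with $h=i=1$.

Statement~\ref{r3}. The right side of Equation~(\ref{eq:euclid}) is continuous
in $(r_{j-1},r_j)$ where $r_j>0$. It is also continuous where $r_j=0$, because
it lies between $0$ and $r_j$. So $\max\{\rho,\eps\}$ is continuous. At each
point it equals either $\eps$ or a number $a\lambda+b\in[0,1]$, with integers
$a,b$ and $|a|\le(k+1)/\eps$. There are finitely many such affine functions.
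Hence $\max\{\rho,\eps\}$ is piecewise affine with the claimed bound on its
slopes.
\end{proof}

\begin{fact}[Weyl; see~\cite{KN}]\label{fact:weyl}
Consider a sequence of triples $(m,\phi,\theta)$ such that
$m\|h\theta\|\to\infty$ for each fixed integer $h\ge1$. Then
$\frac1m\sum_{i=1}^mF(\phi+\theta i)\to\int_0^1F$ for every Riemann integrable
function $F$ of period $1$.
\end{fact}
This is Weyl's criterion combined with the bound $1/(2\|h\theta\|)$ on the
geometric sum of frequency $h$.

\begin{lemma}\label{lem:slack}
Along a nonresonant sequence, suppose that $\ell=\ell^*+O(\sqrt n)$ and
$\lambda=\lambda^*(1+O(n^{-1/2}))$. Then
$\sigma(\ell,\lambda)=\frac12(1+\rho(\lambda^*))+o(1)$.
\end{lemma}
\begin{proof}
Let $\delta=\lambda^*/\sqrt n=o(1)$. Since $N=\Theta(n/\lambda^*)$, we have
$N\delta\to\infty$ and $k+1=o(N)$. Since $|\lambda-\lambda^*|=O(\delta)$,
nonresonance gives
\begin{equation}\label{eq:nr}
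\|a\lambda'\|/\delta\to\infty
\end{equation}
for each fixed integer $a\ge1$, uniformly over $\lambda'$ between $\lambda$ and
$\lambda^*$. In particular, both numbers eventually lie in $(k,k+1)$. By
Fact~\ref{fact:weyl}, $\sum_{x=1}^N\fr{L(x)}=\frac N2+o(N)$. By
Lemma~\ref{lem:jams}, it remains to show that $S=o(N)$ and
$\rho(\lambda)-\rho(\lambda^*)\to0$.

Suppose that $|S|\ge2\eps N$ along a subsequence, for a fixed $\eps>0$. Then
$m\ge2\eps N$, and eventually $\rho(\lambda)\ge\eps$. Apply
Fact~\ref{fact:weyl} to $F(y)=(-1)^{\floor{2y}}$ with step $\theta/2$. Its
conclusion fails, so $m\|h\theta/2\|=O(1)$ for some fixed $h\ge1$ along a
further subsequence. Thus $hr_{k+1}-ir_k=O(1/N)$ for suitable integers $i$.
Since $k+1=o(N)$, Lemma~\ref{lem:rho}(\ref{r1}) provides a bounded $a\ge1$ with
$\|a\lambda\|=O(1/N)=o(\delta)$. This contradicts~(\ref{eq:nr}).

Now fix $0<\eps\le1$. Consider those terms of the sequence for which
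$\rho(\lambda)$ or $\rho(\lambda^*)$ is at least $\eps$. Along them,
Lemma~\ref{lem:rho}(\ref{r2}) and~(\ref{eq:nr}) give $(k+1)\delta\to0$. So
$|\rho(\lambda)-\rho(\lambda^*)|\le\eps+o(1)$ by Lemma~\ref{lem:rho}(\ref{r3}).
For the other terms this bound is trivial. As $\eps$ is arbitrary, the lemma
follows.
\end{proof}

\subsection{A matching lower bound on the penalty}\label{sec:lower}

\begin{lemma}\label{lem:cheapest}
Every bid set that fits $(\ell,\lambda)$ has sum at least
$\msum{\Psi(\ell,\lambda)}$.
\end{lemma}
\begin{proof}
Among the fitting bid sets of least sum, choose $B$ so that $C=C_B$ is
lexicographically largest. Suppose $B\ne\Psi$, and let $x$ be the first index
with $C(x)\ne\min\{n,G(x)\}$. Then $C(x-1)=G(x-1)<n$. Since $B$ fits,
$C(x)\le u_x-G(x-1)$ and $2C(x)\le u_{x+1}$. Hence $c=C(x)$ satisfies
$c<\min\{n,G(x)\}$.

Let $y\ge x$ be the last index with $C(y)=c$. Raise $C(y)$ by one. If
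$C(y+1)\ge c+2$, also lower $C(y+1)$ by one. The result is nondecreasing, so it
describes a bid set $B'$, and $\msum{B'}\le\msum{B}$.

If $y=x$, then $s_{B'}(y)\le G(x-1)+G(x)\le u_y$. If $y>x$, then
$s_{B'}(y)=2c+1\le2G(x)\le u_y$. The value $s_{B'}(y+1)$ is either unchanged or
equal to $2c+2\le2G(x)\le u_{y+1}$. No other value of $s$ increases. So $B'$
fits, and $C_{B'}$ is lexicographically larger than $C_B$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:lower}
Along every regular sequence, there are $\ell=\ell^*+O(\sqrt n)$ and
$\lambda=\lambda^*(1+O(n^{-1/2}))$ such that
$P\ge\frac12\sigma(\ell,\lambda)-o(1)$.
\end{lemma}
\begin{proof}
Let $B$ be optimal for $\bid$. Write $s=s_B$, $z=1+\max B$, and $a=R\beta/n$. By
Lemma~\ref{lem:upper}, we may assume $W\le V+\frac32<n$. So $\adv$ cannot bid
$z$ on every object, that is, $a<z$.

Take the edge of the upper convex hull of the points $(x,s(x))$,
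$x=0,\dots,z$, whose endpoints have abscissas $x_1\le a<x_2$. Let $L$ be the
line through this edge. Since $L(x_1)=s(x_1)<2n=s(z)\le L(z)$, its slope
$\lambda$ is positive. Thus $s(x)\le L(x)$ for all $x\ge0$, and $0\le L(0)<2n$.
Define $\ell$ by $L(0)=2(n-\ell)$. Then $B$ fits $(\ell,\lambda)$. From
$\lambda a\le L(x_2)\le2n$ we get $\lambda^2=o(n)$. Let
$\tau=\lambda\beta-\ell^2$. By Lemmas~\ref{lem:cost} and~\ref{lem:cheapest},
\begin{equation}\label{eq:tau}
\tau\ge\ell\,\sigma(\ell,\lambda)-o(n).
\end{equation}

Since $nx_1\le R\beta<nx_2$, $\adv$ can spend her budget exactly on $n-1$ bids
from $\{x_1,x_2\}$ and one integer bid $y$ with $x_1\le y<x_2$. Let
$\Delta=L(y)-s(y)\in[0,2n]$. Then
\begin{equation}\label{eq:reply}
W\ \ge\ n-\ell+\frac{R\lambda\beta-\Delta}{2n}
\ \ge\ V+\frac{R(\ell-\ell^*)^2+R\tau-\Delta}{2n}.
\end{equation}
The second inequality holds because $\ell^*$ minimizes the quadratic
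$n-\ell+R\ell^2/(2n)$ over $\ell\le n$. As $W\le V+\frac32$, we obtain
$R(\ell-\ell^*)^2+R\tau\le5n$. Together with~(\ref{eq:tau}), this gives
$\ell=\ell^*+O(\sqrt n)$ and $|\tau|=O(n)$. Hence
$\lambda=\lambda^*(1+O(n^{-1/2}))$.

It remains to bound $\Delta$. Let $F(x)=\max\{0,2\ell-\lambda x\}$. We have
\[
2\beta\ge2\,\msum{B}=n-C_B(0)+\sum_{x\ge1}(2n-s(x)).
\]
Here $n-C_B(0)\ge n-\frac12s(1)\ge\frac12F(0)-\frac\lambda2$, and
$2n-s(x)\ge F(x)$. For $x_1<x\le y$, the monotonicity of $s$ gives more:
\[
2n-s(x)-F(x)=L(x)-s(x)\ge\max\{0,\Delta-\lambda(y-x)\}.
\]
Since $s(y)\ge s(x_1)$, we have $\Delta\le\lambda(y-x_1)$. So these surpluses
add up to at least $\Delta^2/(2\lambda)$. By convexity,
$\frac12F(0)+\sum_{x\ge1}F(x)\ge\int_0^\infty F=2\ell^2/\lambda$. Therefore
\[
2\beta\ge\frac{2\ell^2}{\lambda}-\frac\lambda2+\frac{\Delta^2}{2\lambda},
\]
that is, $\Delta^2\le4\tau+\lambda^2=O(n)$. Now~(\ref{eq:tau})
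and~(\ref{eq:reply}) give $W\ge V+\frac\mu2\sigma(\ell,\lambda)-o(1)$.
\end{proof}

\begin{theorem}\label{thm:main}
For every $0<\eps\le1$, there is an integer $K$ with the following property.
Suppose that $n\ge K$, $\eps\le R\le1/\eps$, and
\begin{equation}\label{eq:hyp}
\|h\lambda^*\|\ge K\lambda^*/\sqrt n\qquad\text{for }h=1,\dots,K.
\end{equation}
Then
\[
\left|P-\frac{1+\rho(\lambda^*)}4\right|\le\eps.
\]
Moreover, let $t=\frac12(1+\rho(\lambda^*))+2\eps$. The bid set
$\Psi(\ell^*,\ell^*(\ell^*+t)/\beta)$ is computable in $O(n)$ time, has sum at
most $\beta$, and guarantees the upper bound on $P$ when permuted uniformly.
\end{theorem}
\begin{proof}
By~(\ref{eq:hyp}), $\lambda^*\le\sqrt n/(2K)$. So $\rho(\lambda^*)$ takes
$O(\sqrt n)$ steps to compute, and the running time follows from
\S\ref{sec:greedy}.

Suppose that one of the other claims has a counterexample for every $K$. Since
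$\eps^2n^2/\beta\le\lambda^*\le\sqrt n/(2K)$, these counterexamples form a
regular sequence. It is nonresonant by~(\ref{eq:hyp}). Lemmas~\ref{lem:slack}
and~\ref{lem:lower} give $P\ge\frac14(1+\rho(\lambda^*))-o(1)$. For the stated
bid set, Lemma~\ref{lem:slack} gives $t-\sigma\to2\eps$, so
Lemma~\ref{lem:upper} applies. Thus all the claims hold for large $K$, a
contradiction.
\end{proof}

\begin{corollary}\label{cor:typical}
Let $n\to\infty$ and $T/n^{3/2}\to\infty$. Draw the two budgets independently
and uniformly from $\{1,\dots,T\}$, or draw one common budget uniformly from
this set.
\begin{enumerate}
\item\label{c1} $P-\frac14(1+\rho(\lambda^*))\to0$ in probability. In
particular, $P\ge\frac14-o(1)$ with probability $1-o(1)$.
\item\label{c2} If also $T=o(n^2)$, then $P\to\frac14$ in probability.
\end{enumerate}
\end{corollary}
\begin{proof}
Fix $0<\eps\le1$, and discard the outcomes in which a budget is below $\eps T$.
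They have probability at most $2\eps$. In the others, $\eps\le R\le1/\eps$ and
$\eps^2n^2/T\le\lambda^*\le n^2/(\eps T)$. If the budgets are independent,
condition on that of $\adv$. In either case, the range of $\beta$ splits into at
most two intervals, on each of which $\log\lambda^*$ is a constant plus or minus
$\log\beta$.

Fix $h\ge1$, and let $0<\eta\le\frac12$. If $|h\lambda^*-i|<\eta\lambda^*$ for an
integer $i$, then $1\le i\le2hn^2/(\eps T)$, and $\log\lambda^*$ is within
$O(\eta)$ of $\log(i/h)$. Each $i$ accounts for $O(\eta T+1)$ values of $\beta$.
So the retained outcomes with $\|h\lambda^*\|<\eta\lambda^*$ have probability
\begin{equation}\label{eq:count}
O\bigl(\eta n^2/T+n^2/T^2\bigr).
\end{equation}

Statement~\ref{c1}. Take $K$ from Theorem~\ref{thm:main} and $\eta=K/\sqrt n$.
Then~(\ref{eq:count}) is $o(1)$ for each $h\le K$. So the theorem applies with
probability at least $1-2\eps-o(1)$.

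Statement~\ref{c2}. Take $\eta=T^2/(\eps n)^4=o(1)$. If
$\rho(\lambda^*)\ge\eps$, then Lemma~\ref{lem:rho}(\ref{r2}) gives
$\|h\lambda^*\|<1/\lambda^*\le\eta\lambda^*$ for some $h\le2/\eps^2$.
By~(\ref{eq:count}), the retained outcomes with this property have probability
$o(1)$. So $\rho(\lambda^*)\to0$ in probability.
\end{proof}

\subsection{The exceptional budgets}\label{sec:exc}

Near a fraction, $\bid$ can do better than Equation~(\ref{eq:main}). The next
lemma takes the place of Fact~\ref{fact:weyl} there.

\begin{lemma}\label{lem:rational}
Let $m\to\infty$ and $\theta\to\frac ab$, a fraction in lowest terms with
$b\ge1$. Let $\phi$ vary arbitrarily, and let
$S=\sum_{i=1}^m(-1)^{\floor{\phi+\theta i}}$.
\begin{enumerate}
\item $\sum_{i=1}^m\fr{\phi+\theta i}\ge\frac{b-1}{2b}m-o(m)$.
\item If $a$ is odd, then $S=o(m)$. If $a$ is even, then $|S|\le\frac mb+o(m)$,
with equality when $\theta=\frac ab$ throughout.
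\end{enumerate}
\end{lemma}
\begin{proof}
Let $z_i=\floor{b\phi+(b\theta-a)i}$, so that
$\floor{b(\phi+\theta i)}=z_i+ai$. Then
$\fr{\phi+\theta i}\ge((z_i+ai)\bmod b)/b$. Also, $\floor{\phi+\theta i}$ is even
exactly when $(z_i+ai)\bmod2b<b$. Since $z_i$ changes $o(m)$ times, all but
$o(m)$ indices lie in disjoint blocks of $2b$ consecutive indices on which $z_i$
is constant.

On such a block, $z_i+ai$ meets each residue modulo $b$ twice. This proves
Statement~1. If $a$ is odd, it meets each residue modulo $2b$ once, and the block
contributes $0$ to $S$. If $a$ is even, then $b$ is odd, and it meets twice each
residue modulo $2b$ that has the parity of $z_i$. The block then contributes
$2(-1)^{z_i}$. When $\theta=\frac ab$, all the $z_i$ are equal. This proves
Statement~2.
\end{proof}

\begin{theorem}\label{thm:rational}
Let $p$ and $q$ be coprime positive integers. Let $c=2$ if $p$ is even and
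$\rho(\frac pq)>0$, and let $c=1$ otherwise. Put
\[
P_0=\frac14\left(1+\rho\Bigl(\frac pq\Bigr)-\frac cq\right).
\]
\begin{enumerate}
\item Every regular sequence with $\lambda^*\to\frac pq$ has
$\liminf P\ge P_0$.
\item Some regular sequence with equal budgets has $\lambda^*\to\frac pq$ and
$P\to P_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Statement~1. Take $(\ell,\lambda)$ from Lemma~\ref{lem:lower}. Then
$\lambda\to\frac pq$ and $N\to\infty$, and it suffices to show
$\sigma(\ell,\lambda)\ge2P_0-o(1)$. If $q=1$, then $P_0=0$ and this is trivial.

Let $q\ge2$. Then $k$ is eventually constant. By Lemma~\ref{lem:rho}(\ref{r3}),
each $qr_j$ tends to its value $R_j$ at $\frac pq$, which is an integer. We claim
that the sum $S$ of Lemma~\ref{lem:jams} satisfies
\begin{equation}\label{eq:S}
|S|\le\frac{c-1}{q}N+o(N).
\end{equation}
If $\rho(\frac pq)=0$, then $S$ has only $o(N)$ terms. Otherwise,
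$\theta\to R_{k+1}/R_k$ and $m/N\to R_k/q$. We have $R_{-1}=p-kq$ and
$R_0=(k+1)q-p$, which are coprime. Equation~(\ref{eq:euclid}) preserves the
greatest common divisor of consecutive terms, and it gives
$R_{j+1}\equiv R_{j-1}\pmod2$ for $0\le j\le k$. So $R_{k+1}/R_k$ is in lowest
terms, and $R_{k+1}\equiv p\pmod2$ for either parity of $k$. Now
Lemma~\ref{lem:rational}(2) gives~(\ref{eq:S}). By Lemmas~\ref{lem:jams}
and~\ref{lem:rational}(1),
\[
\sigma(\ell,\lambda)\ge\frac{q-1}{2q}+\frac12\rho\Bigl(\frac pq\Bigr)
-\frac{c-1}{2q}-o(1)=2P_0-o(1).
\]

Statement~2. Let $\lambda=\frac pq$ and $\ell\in\{n,n-\frac12\}$. Then $L(0)$ is
an integer, so the average of $\fr{L(x)}$ tends to $\frac{q-1}{2q}$. Also,
(\ref{eq:S}) now holds with equality: trivially if $\rho(\frac pq)=0$, and by
Lemma~\ref{lem:rational}(2) otherwise. The two choices of $\ell$ have values of
$N$ that differ by $O(1)$. By Lemma~\ref{lem:jams}, they give opposite signs to
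$S$. So one of them has $\sigma(\ell,\lambda)=2P_0+o(1)$.

Give both bidders the budget $\beta=\msum{\Psi(\ell,\lambda)}$. By
Lemma~\ref{lem:cost}, $\lambda\beta=\ell(\ell+\sigma)+O(1)$. Hence
$\lambda^*\to\frac pq$, and the bound~(\ref{eq:fit}) equals $\frac n2+P_0+o(1)$.
Statement~1 supplies the matching lower bound.
\end{proof}

Finally, the exponent $\frac32$ in Corollary~\ref{cor:typical} cannot be
lowered. The example adapts the alternating multiplicities found
in~\cite{DDD,Hart}.

\begin{theorem}\label{thm:threshold}
Fix $0<\eps<\frac13$. Let $n\to\infty$ and $2n\le T=O(n^{3/2})$. Then
$\Omega(T)$ of the common budgets $\beta\le T$ have $P\le\frac32\eps$.
\end{theorem}
\begin{proof}
Take an integer $m$ with $1\le m\le\min\{\sqrt{\eps n},T/(2n)\}$. There are
$\Omega(T/n)$ choices. Let $h=\floor{n/m}$ and $z=n-mh<m$. Take integers
$0\le e\le\eps h$ and $0\le v\le\eps m$. Let $B$ consist of $e$ copies of each of
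$0,2,\dots,2m-2$, of $h-e$ copies of each of $1,3,\dots,2m-1$, and of $z$ more
zeros. Then $\msum{B}=hm^2-em$. Let $\beta=\msum{B}+v$.

The line $L(x)=2z+e+hx$ satisfies $s_B\le L$. Equality holds for
$1\le x\le2m-1$, and $L(0)-s_B(0)=z$. Also, $\sum_{x\in B}s_B(x)=n^2$ by
symmetry. So every bid set $X$ with $\msum{X}\le\beta$ has
\[
\sum_{x\in X}s_B(x)\le\sum_{x\in B}L(x)+hv=n^2+z(z+e)+hv\le n^2+3\eps n.
\]
Thus $P\le\frac32\eps$.

Since $v<m$, each $m$ yields at least $\eps^2hm\ge\eps^2n/2$ distinct budgets.
They lie in $[(m-2\eps)n,(m+\eps)n]$. These intervals are pairwise disjoint and
contained in $(0,T]$, so there are $\Omega(T)$ budgets in all.
\end{proof}

\section{Open problems}\label{sec:open}

Our formulas have an additive error of $o(1)$, whereas that of~\cite{CKL} is
exact. We do not know whether an exactly optimal integer bid set can be found in
time polynomial in $n$ and the logarithms of the budgets. Near a fraction,
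Theorem~\ref{thm:rational} gives the least limiting penalty, but not the penalty
of each individual budget. The distribution of $P$ over budgets of order at most
$n^{3/2}$ also remains open, as does the case of three or more bidders.

\end{document}
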